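\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Qh}[1]{\hat{Q}^{(#1)}}
\newcommand{\Qt}[1]{\tilde{Q}^{(#1)}}

\begin{document}
\title{Reinforcement Learning Control with Large Evaluation Errors by Damped Flexible Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flexible policy iteration (FPI) was introduced by Gao, Si, Wen, Li and Huang to tune a robotic knee from few data. Its error bound requires a multiplicative critic error $\eta<1+1/\gamma$, where $\gamma$ is an effective horizon, and the resulting factor $\eta/(1+\gamma-\eta\gamma)$ blows up at this threshold. We remove the threshold when the error is measured by the residual of the policy evaluation equation, relative to the stage cost. If the critic is quadratic in the input, it suffices to average the critic weights. For other bases we also soften the evaluation target. Every control law produced is deterministic and stabilizing. With uniform averaging, the limiting factor is $\eta$ itself, for every $\eta$ and even if no finite $\gamma$ exists. With a constant step size we obtain a geometric bound, which becomes the original one at step size one. Examples show that the limit is best possible, that the threshold is real for undamped FPI under the same error condition, and that a constant step size cannot exceed order $1/\gamma$.
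\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{owered} knee prostheses have to be tuned to each wearer without a model of the coupled human-robot dynamics. Gao \emph{et al.}~\cite{Gao} pose this task as an undiscounted optimal control problem and solve it by flexible policy iteration (FPI). Their critic has 15 basis functions and is fitted to at most a hundred gait cycles. Such a critic cannot be expected to be accurate, so it matters how much evaluation error the method tolerates.

Their answer is \cite[Theorem~5]{Gao}. Let $F$ be the dynamics, $U$ the stage cost, and $Q^*$, $V^*$ the optimal value functions. Let $Q^{(i)}$ be the Q-function of the $i$th policy. Suppose that $V^*\circ F\le\gamma U$, that $Q^{(0)}\le\beta Q^*$, and that the critics satisfy $\xi Q^{(0)}\le\Qh{0}\le\eta Q^{(0)}$ and
\begin{equation}\label{eq:old}
\xi Q^{(i)}\le\Qh{i}\le\eta\big[U+(\min\nolimits_u\Qh{i-1})\circ F\big].
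\end{equation}
If $\eta<1+1/\gamma$, then, with $\lambda=\eta\gamma/(1+\gamma)$,
\begin{equation}\label{eq:oldbound}
\xi Q^*\le\Qh{i}\le\Big[\lambda^i\eta\beta+\frac{(1-\lambda^i)\eta}{1+\gamma-\eta\gamma}\Big]Q^*.
\end{equation}

\medskip
\noindent\emph{Related Approaches.} The constant $\gamma$ and the induction behind \eqref{eq:oldbound} come from relaxed dynamic programming \cite{LR}. The multiplicative error bounds in \cite{LW,LLW} also need errors that are small in terms of $\gamma$. Stability and near-optimality of exact policy iteration are established for general systems in \cite{Gran}. For the linear quadratic regulator, \cite{RSB} finds error floors of sharp order near the optimal gain, again for small errors.

Heydari \cite{Hey} measures errors against the stage cost and bounds the critics of approximate \emph{value} iteration with no horizon-dependent threshold. We borrow this way of measuring errors. A similar residual condition is used in inexact Newton methods for Riccati equations \cite{FHS}.

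\medskip
\noindent\emph{Problem Challenges.} The proof in \cite{Hey} compares the iterates with two exact value iterations, which works because the Bellman operator is monotone. The map from one policy iteration critic to the next is not monotone. An evaluation that overprices whichever input is in use can keep the policy switching among poor inputs forever. A remedy must also keep each control law stabilizing, since any of them may be applied to the wearer.

\medskip
\noindent\emph{Averaging Past Critics.} Acting on an average of past Q-functions is an established idea \cite{EKM,Politex}, and it corresponds to shortening the step of Newton's method \cite{BB}. Nanda and Chen \cite{NC} prove geometric convergence of such schemes for finite discounted and stochastic shortest path problems. With a greedy target, our update is their dual-averaged policy iteration. The closest error analyses are \cite{ZWB,Xie}. They regard an inexact critic as the exact Q-function for a perturbed reward, as we do, and apply mirror descent. They assume bounded rewards and a discount or a finite horizon, and they bound the average performance of randomized iterates. They do not address stability.

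\medskip
\noindent\emph{Contributions and Significance.} Suppose that each critic solves the evaluation equation with its stage cost perturbed by a factor in $[\xi,\eta]$. The factor may vary arbitrarily with the state, the input and the iteration. Put $\kappa=\eta/\xi$.
\begin{itemize}
\item First, for every $\kappa$, damped FPI stabilizes the system at each iteration (Theorem~\ref{thm:stab}). With uniform averaging, its critics are asymptotically at most $\eta Q^*$ and its control laws cost asymptotically at most $\kappa V^*$ (Theorem~\ref{thm:conv}). This needs neither $\gamma$, nor $\beta$, nor a threshold.
\item Second, we extend \eqref{eq:oldbound} to a constant step size $\tau$ (Theorem~\ref{thm:rate}). For critics quadratic in the input, the limiting factor is
\[
\frac{\eta}{1-\tau\gamma(\kappa-1)} .
\]
The restriction on the error thus becomes a restriction on a design parameter.
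\item Third, we show that the threshold of \cite{Gao} is exact for undamped FPI under our error condition, that $\tau=O(1/\gamma)$ is necessary for fixed $\kappa>1$, and that the factor $\kappa$ cannot be lowered (Theorem~\ref{thm:sharp}).
\end{itemize}
For a residual of at most $r$ times the stage cost, the tolerated range grows from $r<1/(2\gamma+1)$ to $r<1$. To our knowledge, no such guarantee was available for policy iteration in undiscounted nonlinear control.

Section II states the control problem and Section III the algorithm. Section IV proves the guarantees. Section V gives the worst-case examples, and Section VI concludes.

\section{The Control Problem}

Consider the system
\[
x_{k+1}=F(x_k,u_k),\qquad F:\mathcal{D}=\mathcal{X}\times\mathcal{U}\to\mathcal{X},
\]
where $\mathcal{X}\subseteq\mathbb{R}^{N_x}$ and $\mathcal{U}\subseteq\mathbb{R}^{N_u}$ are closed and contain the origin. For the robotic knee, $x_k$ holds the peak angle and duration errors in gait cycle $k$, and $u_k$ is the change of the impedance parameters.

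\begin{assumption}\label{a:sys}
The map $F$ and the stage cost $U$ are Borel, $F(0,0)=0$, and $U(0,0)=0$. Moreover, $U(x,u)\ge\psi(|x|+|u|)$ for a continuous, strictly increasing $\psi$ with $\psi(0)=0$.
\end{assumption}

In particular, $(x_k,u_k)\to0$ along every trajectory of finite cost. Let $Q^*(x,u)$ be the infimum of $\sum_{k\ge0}U(x_k,u_k)$ over trajectories with $(x_0,u_0)=(x,u)$, and let $V^*(x)=\inf_uQ^*(x,u)$. Then $Q^*=U+V^*\circ F$. Inequalities between functions are pointwise, and $\min Q$ denotes the function $x\mapsto\min_uQ(x,u)$.

As in \cite{Gao}, prior experience enters through a supplemental value $\mathcal{V}(x)$. Iteration $i$ uses the stage cost $U^{(i)}=U+\alpha_i\mathcal{V}$.

\begin{assumption}\label{a:sup}
The function $\mathcal{V}$ is finite, nonnegative and Borel, with $\mathcal{V}(0)=0$. The sequence $\alpha_i$ is nonincreasing and tends to $0$.
\end{assumption}

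\section{Damped Flexible Policy Iteration}

\subsection{Policy Iteration with Damping}

Critics belong to a linear space $\mathcal{S}$ of continuous functions on $\mathcal{D}$ that vanish at the origin. If $\mathcal{S}$ has finite dimension $L$, we write its elements as $Q_W=W^T\phi$, where $\phi$ is a basis. Iteration $i$ has a \emph{target} $\G_i$, a positive linear map from functions of $(x,u)$ to functions of $x$. Put $P_iQ=(\G_iQ)\circ F$. For $i=0,1,\ldots$ the algorithm takes three steps.

\subsubsection*{Policy Evaluation}
Find a nonnegative $\Qh{i}\in\mathcal{S}$ with
\begin{equation}\label{eq:eval}
\Qh{i}-P_i\Qh{i}\approx U^{(i)}.
\end{equation}

\subsubsection*{Damping}
Set $\Qt{0}=\Qh{0}$ and, with $\tau_i\in(0,1]$,
\begin{equation}\label{eq:damp}
\Qt{i}=(1-\tau_i)\Qt{i-1}+\tau_i\Qh{i},\qquad i\ge1.
\end{equation}

\subsubsection*{Policy Improvement}
Choose
\[
h^{(i+1)}(x)\in\arg\min_u\Qt{i}(x,u).
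\]

We write $J^{(i)}(x)$ for the total cost $\sum_kU(x_k,h^{(i)}(x_k))$ of the control law $h^{(i)}$ from $x_0=x$. Equation \eqref{eq:eval} is linear in $W$ and can be fitted to stored transitions. Our analysis does not depend on how they are collected or prioritized.

\subsection{Choice of the Target}

Each target is the linearization at $\Qt{i-1}$ of an operator $\M_i$ with an exponent $p_i$.

The \emph{greedy target} starts from a policy $h^{(0)}$ with $h^{(0)}(0)=0$ and takes
\[
\G_iQ(x)=Q(x,h^{(i)}(x)),\qquad \M_iQ=\min Q,\qquad p_i=1.
\]
With $\tau_i=1$ this is FPI.

The \emph{soft target} is defined for compact $\mathcal{U}$. It starts from a randomized policy, given by a Borel kernel $\nu(du|x)$ with $\nu(\{0\}|0)=1$, and from exponents $1\le p_1\le p_2\le\cdots$. Put $\G_0Q(x)=\int Q(x,u)\,\nu(du|x)$. For $i\ge1$ and $x\ne0$, put
\begin{align*}
\M_iQ(x)&=\Big(\int Q(x,u)^{-p_i}\,\nu(du|x)\Big)^{-1/p_i},\\
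\G_iQ(x)&=\int\Big(\frac{\M_i\Qt{i-1}(x)}{\Qt{i-1}(x,u)}\Big)^{p_i+1}Q(x,u)\,\nu(du|x).
\end{align*}
At $x=0$ both equal $Q(0,0)$. The softening affects only \eqref{eq:eval}. The control laws $h^{(i)}$, $i\ge1$, remain deterministic.

We study two settings. In both, a nonnegative critic attains its minimum over $u$.
\begin{itemize}
\item \emph{Setting A.} The target is greedy, $\mathcal{U}=\mathbb{R}^{N_u}$, and every $Q\in\mathcal{S}$ is a polynomial of degree at most two in $u$. Its coefficients may be any continuous functions of $x$.
\item \emph{Setting B.} The target is soft, $\mathcal{U}$ is compact, and $\mathcal{S}$ is arbitrary.
\end{itemize}
The basis used for the knee in \cite{Gao} has the form required in Setting A. Neither setting prescribes a form for $F$ or $U$.

\subsection{Approximate Policy Evaluation}

The exact value of the $i$th target is $Q^{(i)}=\sum_{k\ge0}P_i^kU^{(i)}$.

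\begin{assumption}\label{a:err}
There are constants $0<\xi\le1\le\eta<\infty$ such that, for all $i\ge0$,
\begin{equation}\label{eq:res}
\xi U^{(i)}\le\Qh{i}-P_i\Qh{i}\le\eta U^{(i)}.
\end{equation}
Also, $\Qh{i}$ is at most a finite multiple of $Q^{(i)}$, where the multiple may depend on $i$.
\end{assumption}

We set $\kappa=\eta/\xi$. The last clause only excludes spurious solutions of \eqref{eq:eval}. It is automatic for the greedy target: the lower bound in \eqref{eq:res} gives trajectories of finite cost, so $P_i^k\Qh{i}\to0$ by continuity, and iterating the upper bound gives $\Qh{i}\le\eta Q^{(i)}$.

Call $Q\in\mathcal{S}$ \emph{positive} if $Q\ge cU$ for some $c>0$. By \eqref{eq:res}, all $\Qh{i}$ and $\Qt{i}$ are positive, so the soft target is well defined.

\begin{rem}\label{rem:compare}
Condition \eqref{eq:res} bounds the residual that the least squares step of FPI minimizes. It is more restrictive than \eqref{eq:old}. Indeed, dividing the critics by $\xi$ changes no policy, so we may take $\xi=1$ and $\eta=\kappa$. For FPI with $\alpha_i=0$, Theorem~\ref{thm:stab} below then gives
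\[
Q^{(i)}\le\Qh{i}\le\eta(U+P_iQ^{(i)})\le\eta(U+P_i\Qh{i-1}),
\]
which is \eqref{eq:old}. However, Theorem~\ref{thm:sharp}(a) shows that assuming \eqref{eq:res} improves neither the threshold nor the limit in \eqref{eq:oldbound} for FPI. A change of algorithm is needed.
\end{rem}

\section{Qualitative Properties of Damped FPI}

We prove stability first, then convergence, and finally an explicit error bound.

\begin{lem}\label{lem:basic}
For either target and $i\ge1$, the operator $\M_i$ is monotone and positively homogeneous, and $\G_i\Qt{i-1}=\M_i\Qt{i-1}$. For every positive $Q$,
\[
\min Q\le\M_{i+1}Q\le\M_iQ\le\G_iQ,\qquad\M_1Q\le\G_0Q.
\]
\end{lem}

\begin{IEEEproof}
Only the soft target at $x\ne0$ needs an argument. There $\M_iQ$ is a power mean of order $-p_i$. It is therefore monotone, homogeneous, nonincreasing in $p_i$, and between the minimum and the arithmetic mean. Let $v=\M_i\Qt{i-1}(x)$ and $z=Q/\Qt{i-1}$. Then $\pi=(v/\Qt{i-1})^{p_i}\nu$ is a probability measure on $\mathcal{U}$, and
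\begin{equation}\label{eq:means}
\G_iQ=v\int z\,d\pi,\qquad \M_iQ=v\Big(\int z^{-p_i}d\pi\Big)^{-1/p_i}.
\end{equation}
The power mean inequality gives $\M_iQ\le\G_iQ$, with equality when $z=1$.
\end{IEEEproof}

\begin{thm}\label{thm:stab}
Let Assumptions \ref{a:sys}--\ref{a:err} hold, with either target and any step sizes. For every $i\ge0$, the law $h^{(i+1)}$ makes the origin asymptotically stable on all of $\mathcal{X}$, and
\begin{equation}\label{eq:cert}
\xi Q^*\le\Qt{i},\qquad \xi J^{(i+1)}\le\min\Qt{i}.
\end{equation}
Moreover, $\xi Q^{(i)}\le\Qh{i}\le\eta Q^{(i)}$. For $i\ge1$,
\begin{equation}\label{eq:dom}
\xi Q^{(i)}\le\Qt{i-1},\qquad \Qh{i}\le\kappa\Qt{i-1}.
\end{equation}
\end{thm}

\begin{IEEEproof}
Iterating \eqref{eq:res} gives $\xi Q^{(i)}\le\Qh{i}<\infty$ and $\Qh{i}\le\eta Q^{(i)}+P_i^n\Qh{i}$. The last term is at most a fixed multiple of $P_i^nQ^{(i)}$, the tail of a convergent series. Hence $\Qh{i}\le\eta Q^{(i)}$.

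We next show by induction that
\begin{equation}\label{eq:super}
\Qt{i}\ge\xi U^{(i)}+(\M_{i+1}\Qt{i})\circ F.
\end{equation}
For $i=0$ this follows from \eqref{eq:res} and Lemma~\ref{lem:basic}. If it holds for $i-1$, then Lemma~\ref{lem:basic} and $U^{(i-1)}\ge U^{(i)}$ give
\begin{equation}\label{eq:super2}
\Qt{i-1}\ge\xi U^{(i)}+P_i\Qt{i-1}.
\end{equation}
By \eqref{eq:res}, $\Qh{i}$ satisfies the same linear inequality, and hence so does $\Qt{i}$. Since $\G_i\ge\M_{i+1}$, we obtain \eqref{eq:super}. Iterating \eqref{eq:super2} proves \eqref{eq:dom}.

Let $V=\min\Qt{i}$ and $h=h^{(i+1)}$. By \eqref{eq:super},
\[
V(x)-V(F(x,h(x)))\ge\xi U(x,h(x)).
\]
Also $\xi\psi(|x|)\le V(x)\le\Qt{i}(x,0)$, and the right side tends to $0$ with $x$. Thus $V$ is a Lyapunov function, and summation gives $\xi J^{(i+1)}\le V$. Finally, \eqref{eq:super} gives $\Qt{i}\ge\xi(U+J^{(i+1)}\circ F)\ge\xi Q^*$.
\end{IEEEproof}

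\begin{rem}
Inequality \eqref{eq:super2} uses only the evaluations before iteration $i$. So the algorithm never produces a target whose value is infinite. The induction is a counterpart of the fact that follow-the-regularized-leader has nonnegative regret \cite{GM}.
\end{rem}

The next lemma is the main step. By \eqref{eq:dom}, a new critic may exceed the averaged critic at the target by a factor $\kappa$. Up to a term that telescopes, this factor can be replaced by one close to $1$.

\begin{lem}\label{lem:key}
Let Assumptions \ref{a:sys}--\ref{a:err} hold in Setting A or B. Fix $i\ge1$ and $x\in\mathcal{X}$. Write $\tau=\tau_i$, $p=p_i$, and
\begin{equation}\label{eq:stheta}
s=[1+\tau(\kappa-1)]^p,\qquad\theta=\frac{p\tau(1-\tau)^p}{1-(1-\tau)^p}.
\end{equation}
Let $y=\G_i\Qh{i}(x)$, $v=\M_i\Qt{i-1}(x)$ and $v'=\M_i\Qt{i}(x)$. Then $1-p\tau\le\theta\le1$ and
\begin{equation}\label{eq:key}
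\tau y\le s\,[\tau v+\theta(v'-v)].
\end{equation}
\end{lem}

\begin{IEEEproof}
The bounds on $\theta$ follow from $(1-\tau)^p\ge1-p\tau$ and $(1-\tau)^p(1+p\tau)\le1$. By \eqref{eq:dom}, $0\le y\le\kappa v$, which settles the cases $\tau=1$ and $v=0$. Otherwise $v'\ge(1-\tau)v>0$. We claim that some probability measure $w$ on $[0,\kappa]$ satisfies
\begin{equation}\label{eq:measure}
\frac yv=\int z\,dw,\qquad\Big(\frac v{v'}\Big)^p\le\int(1-\tau+\tau z)^{-p}\,dw.
\end{equation}

In Setting B, let $w$ be the law of $\Qh{i}/\Qt{i-1}$ under $\pi$, and apply \eqref{eq:means} to $\Qh{i}$ and $\Qt{i}$.

In Setting A, let $e(u)=[1,u^T]^T$. Write $\Qt{i-1}(x,u)=e^THe$ and $\Qh{i}(x,u)=e^T\hat He$ with symmetric matrices. The multiples of the vectors $e(u)$ are dense, so \eqref{eq:dom} gives $0\preceq\hat H\preceq\kappa H$. Hence $\hat H=H^{1/2}ZH^{1/2}$ for some $0\preceq Z\preceq\kappa I$. Put $Z_\tau=(1-\tau)I+\tau Z$ and
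\[
f=H^{1/2}e(h^{(i)}(x)),\qquad f'=H^{1/2}e(h^{(i+1)}(x)).
\]
Then $v=|f|^2$, $y=f^TZf$ and $v'=f'^TZ_\tau f'$. The first-order condition at the minimizer $h^{(i)}(x)$ gives $f^Tf'=v$. By the Cauchy--Schwarz inequality, $v^2\le v'f^TZ_\tau^{-1}f$. So \eqref{eq:measure} holds, with $p=1$, for the spectral measure of $Z$ at $f/|f|$.

Now let $A=(1-\tau)^{-p}$. Bound the convex integrand in \eqref{eq:measure} above by its chord on $[0,\kappa]$, and bound $(v'/v)^{-p}$ below by its tangent at $v'/v=1$. This gives
\[
1-p\,\frac{v'-v}{v}\le A-\Big(A-\frac1s\Big)\frac{y}{\kappa v}.
\]
Since $\theta=p\tau/(A-1)$, this is equivalent to
\[
\frac{sA-1}{\kappa(A-1)}\,\tau y\le s\,[\tau v+\theta(v'-v)].
\]
With $t=\tau/(1-\tau)$ we have $A=(1+t)^p$ and $sA=(1+\kappa t)^p$. The function $(1+t)^p-1$ is convex and vanishes at $0$, so $sA-1\ge\kappa(A-1)$. This proves \eqref{eq:key}.
\end{IEEEproof}

The schedule in the next theorem uses no information about the system or the errors.

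\begin{thm}\label{thm:conv}
Let Assumptions \ref{a:sys}--\ref{a:err} hold in Setting A or B, with $\dim\mathcal{S}<\infty$ and $\tau_i=1/(i+1)$. In Setting B, let $p_i=1+\lfloor\log_2i\rfloor$ and let $\nu(\cdot|x)$ have full support for $x\ne0$. Then there are numbers $\delta_i\to0$ such that
\begin{equation}\label{eq:conv}
\xi Q^*\le\Qt{i}\le\eta Q^*+\delta_i|\phi|\quad\text{on }\mathcal{D}.
\end{equation}
In particular, $\limsup_iJ^{(i)}(x)\le\kappa V^*(x)$ for every $x$.
\end{thm}

\begin{IEEEproof}
Let $W_i$ be the weight vector of $\Qt{i}$, and put
\[
B_i=1+\max_{j\le i}|W_j|,\qquad S_i=(i+1)\Qt{i}=\sum_{j=0}^i\Qh{j}.
\]
Fix a state $x$. Let $e_j$ be the supremum of $(\M_jQ_W-\min Q_W)(x)$ over positive $Q_W$ with $|W|\le1$. We first show that $e_j$ is finite and tends to $0$. In Setting A, or if $x=0$, it equals $0$. Otherwise, given $\delta>0$, cover $\mathcal{U}$ by finitely many nonempty relatively open sets on which $\phi(x,\cdot)$ varies by at most $\delta$. Let $m>0$ be the least of their measures under $\nu(\cdot|x)$. Then
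\[
\M_jQ_W(x)\le m^{-1/p_j}\big(\min Q_W(x)+\delta\big).
\]
Since $\min Q_W(x)\le|\phi(x,0)|$, we get $\limsup_je_j\le\delta$, as required.

Apply Lemma~\ref{lem:key} at iteration $j$. We have $v\le(|\phi(x,0)|+e_1)B_j$. By \eqref{eq:damp}, \eqref{eq:dom} and Lemma~\ref{lem:basic}, $|v'-v|\le\kappa\tau_jv$. Since $p_j\tau_j\to0$, both $s$ and $\theta$ tend to $1$. Therefore, at $x$,
\begin{align*}
\G_j\Qh{j}&\le v+(j+1)(v'-v)+o(B_j)\\
&=\M_jS_j-\M_jS_{j-1}+o(B_j).
\end{align*}
Summing over $j$ gives
\[
\sum_{j=1}^i\G_j\Qh{j}\le\M_iS_i+\sum_{j=1}^{i-1}(\M_jS_j-\M_{j+1}S_j)+o(iB_i).
\]
The $j$th term of the sum on the right vanishes unless $j+1$ is a power of two, and it is at most $(j+1)e_jB_i$. That sum is thus $o(iB_i)$. Also $\M_iS_i\le\min S_i+(i+1)e_iB_i$.

Now fix $(x,u)$ and use these estimates at the state $F(x,u)$. Sum the upper bound in \eqref{eq:res} over iterations $1,\ldots,i$ and divide by $i+1$. As $\alpha_j\to0$, we obtain, for every $u'\in\mathcal{U}$,
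\begin{equation}\label{eq:asym}
\Qt{i}(x,u)\le\eta U(x,u)+\Qt{i}(F(x,u),u')+o(B_i).
\end{equation}

Suppose that $B_i\to\infty$. Along a subsequence of the indices with $|W_i|=B_i-1$, the vectors $W_i/B_i$ converge to a unit vector $W$. By \eqref{eq:asym},
\[
0\le Q_W(x,u)\le Q_W(F(x,u),u')\quad\text{for all }x,u,u'.
\]
By \eqref{eq:cert}, a trajectory of finite cost starts at each $(x,u)$. Along it $Q_W$ is nondecreasing and tends to $0$. Hence $Q_W=0$, contradicting $|W|=1$.

So $(W_i)$ is bounded. By \eqref{eq:asym}, each of its limit points $W$ satisfies
\[
Q_W(x,u)\le\eta U(x,u)+Q_W(F(x,u),u').
\]
Summing along an arbitrary trajectory of finite cost gives $Q_W\le\eta Q^*$. Let $\delta_i$ be the distance from $W_i$ to the set of limit points. Then $\delta_i\to0$ and the upper bound in \eqref{eq:conv} holds. The other claims follow from \eqref{eq:cert}.
\end{IEEEproof}

For an explicit rate we use the two constants of \cite{Gao}, together with one for the supplemental value.

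\begin{assumption}\label{a:gamma}
There are finite constants $\gamma>0$, $\mu\ge0$ and $\beta\ge1+\mu\alpha_0$ with $V^*\circ F\le\gamma U$, $\mathcal{V}\le\mu U$ and $Q^{(0)}\le\beta Q^*$.
\end{assumption}

Put $\rho=\gamma/(1+\gamma)$ and $\eta_i=\eta(1+\mu\alpha_i)$. Then $V^*\circ F\le\rho Q^*$ and $\eta U^{(i)}\le\eta_iU$.

\begin{thm}\label{thm:rate}
Let Assumptions \ref{a:sys}--\ref{a:gamma} hold in Setting A or B, with constant $\tau$ and $p$. Write $\M=\M_i$, and take $s,\theta$ from \eqref{eq:stheta}. Let $\Delta\ge1$ satisfy
\[
\sigma:=\Delta s<1+1/\gamma,
\]
and put $\bar M=\eta\beta/(1-\sigma\rho)$. Suppose that, for $Q\in\mathcal{S}$,
\begin{equation}\label{eq:bias}
\xi Q^*\le Q\le\kappa\bar MQ^*\ \Longrightarrow\ \M Q\le\Delta\min Q.
\end{equation}
Then, for all $i\ge0$,
\[
\xi Q^*\le\Qt{i}\le M_iQ^*,\qquad J^{(i+1)}\le(M_i/\xi)V^*,
\]
where $M_0=\eta\beta/(1-\sigma\rho\theta)$ and
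\[
M_i=\lambda M_{i-1}+\frac{(1-\lambda)\eta_i}{1+\gamma-\sigma\gamma},\qquad
\lambda=1-\tau\frac{1-\sigma\rho}{1-\sigma\rho\theta}.
\]
In Setting A, \eqref{eq:bias} holds with $\Delta=1$. The only restriction is then $\tau\gamma(\kappa-1)<1$, and
\begin{equation}\label{eq:limit}
\lim_{i\to\infty}M_i=\frac{\eta}{1-\tau\gamma(\kappa-1)}.
\end{equation}
\end{thm}

\begin{IEEEproof}
We have $0\le\lambda<1$. Since $\eta_i$ is nonincreasing and $\eta_0\le\eta\beta$, the recursion gives $\eta_i\le M_i\le\bar M$. Define
\[
v_i=(\M\Qt{i})\circ F,\qquad E_i=\Qt{i}-s\theta v_i,
\]
and $D=Q^*-\sigma\theta\,V^*\circ F$. We prove by induction that
\begin{equation}\label{eq:ind}
E_i\le M_iD,\qquad\Qt{i}\le M_iQ^*.
\end{equation}
Both hold for $i=0$, because $\Qt{0}\le\eta\beta Q^*$ and $(1-\sigma\rho\theta)Q^*\le D\le Q^*$.

Assume \eqref{eq:ind} for $i-1$. By \eqref{eq:damp}, \eqref{eq:res} and Lemma~\ref{lem:key},
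\[
\Qt{i}\le(1-\tau)\Qt{i-1}+\tau\eta_iU+s\theta v_i+s(\tau-\theta)v_{i-1}.
\]
Equivalently,
\begin{equation}\label{eq:E}
E_i\le(1-\tau)E_{i-1}+\tau\big[\eta_iU+s(1-\theta)v_{i-1}\big].
\end{equation}
We claim that the bracket is at most $KD$, where
\[
K=\frac{\eta_i(1-\rho)+\sigma\rho(1-\theta)M_{i-1}}{1-\sigma\rho\theta}.
\]
By \eqref{eq:bias}, $sv_{i-1}\le\sigma M_{i-1}V^*\circ F$. At the origin all terms vanish. Elsewhere put $t=(V^*\circ F)/Q^*\in[0,\rho]$. It suffices to show that
\[
\eta_i(1-t)+\sigma(1-\theta)M_{i-1}t\le K(1-\sigma\theta t).
\]
Both sides are affine in $t$, and they agree at $t=\rho$. At $t=0$ the inequality reads $\eta_i\le K$, which follows from $\sigma\ge1$ and $M_{i-1}\ge\eta_i$. This proves the claim. Since $(1-\tau)M_{i-1}+\tau K=M_i$, \eqref{eq:E} gives $E_i\le M_iD$.

Let $M'$ be the least constant with $\Qt{i}\le M'Q^*$. By \eqref{eq:dom}, $M'\le\kappa M_{i-1}\le\kappa\bar M$. So \eqref{eq:bias} applies to $\Qt{i}$, and
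\[
\Qt{i}=E_i+s\theta v_i\le M_iQ^*+\sigma\theta(M'-M_i)V^*\circ F.
\]
If $M'>M_i$, this implies $M'-M_i\le\sigma\rho\theta(M'-M_i)$, which is impossible. This completes the induction. The remaining bounds follow from \eqref{eq:cert}, and \eqref{eq:limit} follows from $\eta_i\to\eta$.
\end{IEEEproof}

\begin{rem}
In Setting A with $\tau=1$, $\xi=1$ and $\alpha_i=0$, we have $\theta=0$ and $\sigma=\eta$, and the bound is exactly \eqref{eq:oldbound}. For comparison, take $\gamma=20$. By Remark~\ref{rem:compare}, \eqref{eq:oldbound} covers residuals below $1/41$ of the stage cost. With residuals of $20\%$, so that $\kappa=3/2$, the step size $\tau=0.01$ gives a limiting cost of at most $\frac53V^*$.
\end{rem}

We now verify \eqref{eq:bias} for an arbitrary finite basis and count iterations.

\begin{cor}\label{cor}
Let Assumption~\ref{a:sys} hold, with $\mathcal{V}=0$ and $V^*\circ F\le\gamma U$ for some $\gamma\ge1$. Let $h$ be a Borel policy with $h(0)=0$ whose Q-function satisfies $Q^h\le\beta Q^*$, and let $0<\varepsilon\le1$. In each case below, every run that satisfies Assumption~\ref{a:err} has
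\[
\Qt{i}\le(1+\varepsilon)\eta Q^*,\qquad J^{(i+1)}\le(1+\varepsilon)\kappa V^*
\]
for all $i\ge i_0$.

(a) In Setting A, take $h^{(0)}=h$ and $\tau=\varepsilon/(4\kappa\gamma)$. Then $i_0=7\kappa\gamma\varepsilon^{-1}\ln(5\gamma\beta/\varepsilon)$.

(b) In Setting B with $\dim\mathcal{S}=L$, one can choose $\nu$, $p$ and $\tau$ from $h,\phi,U,\gamma,\beta,\kappa,\varepsilon$ alone so that
\[
i_0=O\big(\kappa L\gamma^2\varepsilon^{-2}\ln^2(2\kappa\gamma\beta/\varepsilon)\big).
\]
\end{cor}

\begin{IEEEproof}
Suppose that Theorem~\ref{thm:rate} applies with $\sigma\le1+\varepsilon/(4\gamma)$. Then $1/(1-\sigma\rho)\le3\gamma$, so
\[
\bar M\le3\gamma\eta\beta,\qquad M_i\le\eta(1+\varepsilon/3+3\gamma\beta\lambda^i).
\]
Since $1-\theta\le p\tau$,
\[
\frac1{1-\lambda}=\frac1\tau+\frac{\sigma\rho(1-\theta)}{\tau(1-\sigma\rho)}\le\frac1\tau+3p\gamma.
\]
Thus $i_0=(\tau^{-1}+3p\gamma)\ln(5\gamma\beta/\varepsilon)$ suffices. This proves (a).

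For (b), put $b=12\gamma^2\kappa^2\beta$, $\delta=\varepsilon/(20\gamma)$ and
\[
\mathcal{C}=\{Q\in\mathcal{S}:U\le Q\le bU\}.
\]
We may assume $\mathcal{C}\ne\emptyset$, since otherwise no run started from $h$ satisfies Assumption~\ref{a:err}. Let $Q_1,\ldots,Q_N$ be a maximal $\delta$-separated subset of $\mathcal{C}$ in the norm $\sup|Q|/U$. Comparing volumes gives $N\le(1+2b/\delta)^L$. Let $g_n$ be a Borel greedy policy for $Q_n$. Every $Q\in\mathcal{C}$ satisfies $|Q-Q_n|\le\delta U$ for some $n$, and then
\begin{equation}\label{eq:net}
Q(x,g_n(x))\le(1+\delta)^2\min Q(x).
\end{equation}
Put $\chi=1/(4\gamma^2\beta b)$. Let $\nu(\cdot|x)$ select $h(x)$ with probability $1-\chi$ and each $g_n(x)$ with probability $\chi/N$.

We have $U(x,g_n(x))\le\min Q_n(x)\le bV^*(x)$ and $Q^h\le2\gamma\beta U$. Hence
\[
P_0Q^h\le Q^h-U+2\chi\gamma\beta b\,V^*\circ F\le Q^h-U/2.
\]
Iterating gives $Q^{(0)}\le2Q^h$, so Assumption~\ref{a:gamma} holds with $2\beta$ in place of $\beta$.

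Choose $p=\delta^{-1}\ln(N/\chi)$, $\tau=\delta/(p\kappa)$ and $\Delta=e^{3\delta}$. Then $\sigma\le e^{4\delta}\le1+\varepsilon/(4\gamma)$. Also $\bar M\le6\gamma\eta\beta$ and $Q^*\le2\gamma U$, so every $Q$ in the premise of \eqref{eq:bias} lies in $\xi\mathcal{C}$. For such $Q$, \eqref{eq:net} gives
\[
\M Q\le(N/\chi)^{1/p}(1+\delta)^2\min Q\le\Delta\min Q.
\]
So \eqref{eq:bias} holds, and the formula for $i_0$ gives (b).
\end{IEEEproof}

\section{Worst-Case Performance}

In this section $\mathcal{V}=0$, $\xi=1$ and $\eta=\kappa$.

\begin{thm}\label{thm:sharp}
Fix $\kappa>1$. In (a) and (b), also fix $\gamma>0$. Let $R$ be the supremum of $\inf_{i\ge1}J^{(i)}(x)/V^*(x)$ over states $x\ne0$ and over systems and runs of the stated kind that satisfy Assumptions \ref{a:sys}--\ref{a:gamma} with this $\gamma$ and some $\beta$.

(a) Consider the greedy target with unrestricted critics and any step sizes. This includes FPI. If $\kappa<1+1/\gamma$, then $R\ge\kappa/(1+\gamma-\kappa\gamma)$. Otherwise $R=\infty$.

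(b) Consider Setting A with constant step size $\tau$, and let $r=(\kappa-1)/(\kappa+1)$. If $\tau\gamma r^2\ge1$, then $R=\infty$.

(c) No deterministic rule that learns about $F$ only through critics satisfying Assumption~\ref{a:err} can guarantee a control law with cost at most $cV^*$ on all systems, for any $c<\kappa$.
\end{thm}

\begin{IEEEproof}
Parts (a) and (b) use the chain $\mathcal{X}=\{0,\ldots,n\}$. At $x\ge1$, the input $0$ leads to $x-1$ at cost $\ell_x$, where $\ell_1=\rho^{-1}$ and $\ell_x=(1-\rho)\rho^{-x}$ for $x\ge2$. Every other input is an \emph{exit}, which leads to $0$. The state $0$ is absorbing, and there the cost and all critics equal $u^2$. Each exit from $x$ will cost at least $\rho^{-x}$. Hence $V^*(x)=\rho^{-x}$ for $x\ge1$, and $V^*\circ F\le\gamma U$. The initial policy will exit at every $x\ge1$, so a finite $\beta$ exists.

(a) Fix $\kappa'\in(1,\kappa)$ and an integer $m\ge1$ with $\kappa'(1+(\kappa-1)/m)<\kappa$. Let $\mathcal{U}=\{0,\ldots,m\}$. Each exit from $x$ costs
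\[
c_x=\kappa'(\ell_x+c_{x-1}),\qquad c_0=0.
\]
Suppose that $h^{(i)}$ exits at every $x\ge1$. Set $\Qh{i}(x,0)=\kappa(\ell_x+c_{x-1})$ and $\Qh{i}(x,h^{(i)}(x))=\kappa c_x$, and give the other exits the value $c_x$. This critic satisfies \eqref{eq:res}. Its mean over the exits is
\[
c_x\big(1+(\kappa-1)/m\big)<\Qh{i}(x,0).
\]
The strict inequality between the mean over the exits and the value at $u=0$ passes to convex combinations. By induction, every $h^{(i)}$ exits at every $x\ge1$.

The cost ratio at $x$ is thus $z_x=c_x\rho^x$, and $z_x=\kappa'(1-\rho+\rho z_{x-1})$ for $x\ge2$. As $n\to\infty$, $z_n$ tends to $\kappa'/(1+\gamma-\kappa'\gamma)$ if $\kappa'\rho<1$, and to infinity otherwise. Let $\kappa'\uparrow\kappa$.

(b) Let $\mathcal{U}=\mathbb{R}$, $d=\tau r/(2-\tau)\in(0,r]$ and $\Lambda=1+d^2+2rd$. Then $\Lambda\ge1+\tau r^2\ge1/\rho$. Put
\[
c_x=\kappa\ell_x+\Lambda c_{x-1},\qquad c_0=0.
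\]
Let the exit $u$ from $x$ cost $(1-r)c_x(1+u^2)$. This is at least $\rho^{-x}$, because $c_x\ge\kappa\rho^{-x}$ and $(1-r)\kappa=1+r$.

For $|t|\le r$ and $x\ge1$, let $q_t(x,u)=c_x(1+u^2-2tu)$. This critic satisfies \eqref{eq:res} at every exit. It also does so at $u=0$ if the evaluated policy equals, on $x\ge1$, a constant $h$ with $1+h^2-2th=\Lambda$. Take $\Qh{0}=q_d$, and let $h^{(0)}$ be a root of this equation for $t=d$. The roots are real and nonzero since $\Lambda>1$.

If $\Qt{i-1}=q_{\pm d}$, then $h^{(i)}=\pm d$, so $\Qh{i}=q_{\mp r}$ is a valid critic. Since $(1-\tau)d-\tau r=-d$, we get $\Qt{i}=q_{\mp d}$. The policy therefore exits at every iteration. Its cost ratio at $n$ is at least $(1-r)z_n$, where $z_x=c_x\rho^x$ obeys $z_x=\kappa(1-\rho)+\Lambda\rho z_{x-1}$ for $x\ge2$. This tends to infinity with $n$.

(c) Let $\mathcal{X}=\{0,1,2,3\}$ and $\mathcal{U}=\{0,1\}$, with state $0$ as above. States $2$ and $3$ lead to $0$ at costs $1$ and $\kappa$, whatever the input. At state $1$, both inputs cost $\delta>0$, and they lead to $2$ and $3$ in one of the two possible orders. Consider the critic equal to $\kappa$ at states $2$ and $3$ and to $\delta+\kappa$ at state $1$. It satisfies \eqref{eq:res} for every policy in both systems. The rule therefore returns the same control law for both. In one of them its cost ratio is $(\delta+\kappa)/(\delta+1)$. Let $\delta\downarrow0$.
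\end{IEEEproof}

\section{Conclusion}

For evaluation errors measured relative to the stage cost, the threshold $\eta<1+1/\gamma$ is exact for FPI but can be removed by damping, together with a soft target when the critic is not quadratic in the input. Every control law remains stabilizing, and the cost ratio is asymptotically at most the best possible value $\eta/\xi$.

Our error condition is stronger than that of \cite{Gao}. Like theirs, it is assumed on the whole domain and at every iteration, and we have not derived it from a finite replay buffer. The constant step size must be of order at most $1/\gamma$, but its exact dependence on $\kappa$ remains open. The algorithm has not been tested on a prosthesis.

\end{document}
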